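\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\gout}{out}
\DeclareMathOperator{\gin}{in}
\DeclareMathOperator{\pin}{pin}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

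\title{The Bit Complexity of Smooth Vertical Federated Learning\\ via Error Feedback on Tangent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning (VFL), clients train a split network by keeping each other informed about a table of representations with $N$ rows and $E$ columns. Error feedback preserves the $\cO(1/T)$ convergence rate when this table is compressed, but its known guarantee loses in rounds what it saves per round: reaching a squared gradient norm of $\delta$ still costs order $NE/\delta$. We show that the leading term need not depend on the table at all. If the local models have Lipschitz Jacobians and the fusion loss has a Lipschitz Hessian, our tangent error feedback method (\texttt{TEF-VFL}) takes the same order of rounds as uncompressed gradient descent and, for small $\delta$, sends
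\[
\tO\big(\delta^{-1}+(NE)^{2/3}\,\delta^{-5/6}\big)
\]
bits in total. We then prove that both terms are optimal up to logarithmic factors. The lower bound holds for arbitrary randomized interactive protocols with unlimited local computation and a free downlink, already for two clients, sum aggregation, and the squared loss.
\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), $K$ clients observe different features of the same $N$ samples. Client $k$ maps its features of sample $n$ to a representation $\bm h_{kn}(\bm x_k)\in\R^{E_k}$, and a function $\phi_n$, made of a fusion model and a loss, scores the result. Training consists of finding an approximately stationary point of
\begin{equation}\label{eq:problem}
f(\bm x)\coloneqq\frac1N\sum_{n=1}^N\phi_n\big(\bm x_0,\bm h_{1n}(\bm x_1),\dots,\bm h_{Kn}(\bm x_K)\big),
\end{equation}
where $\bm x_0$ belongs to the server. The arguments of the $\phi_n$ form an $N\times E$ table, and every gradient depends on all of it.

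\citet{valdeira} proposed \texttt{EF-VFL}, which maintains a surrogate of this table through compressed error feedback and converges at rate $\cO(1/T)$ under a fixed compressor. For top-$k$ sparsification they report a total cost of $kK\cdot\cO(1/\delta)$ to reach $\norm{\nabla f}^2\le\delta$. However, their stepsize is proportional to the fraction of entries kept, so the hidden constant contains the inverse of that fraction. The resulting guarantee is of order $NE/\delta$, as it is without compression. We therefore ask:
\begin{center}
\emph{How many bits does it take to train a split network,\\ and must the coefficient of $1/\delta$ grow with the size of the table?}
\end{center}

Our starting point is an assumption whose full strength their analysis does not use. They bound the Jacobians of the local models in \emph{Frobenius} norm. Such a Jacobian has few large singular values. A client can thus move its part of the table quickly in only a few directions, and its gradient is sensitive to errors in only a few directions. Together, these facts bound the nuclear norm of the cross-client Hessian independently of $N$ and $E$. The difficulty is that the relevant directions are private and change during training.

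\subsection{Our contributions}
\begin{itemize}
\item We propose \texttt{TEF-VFL}, in which the machines occasionally publish their dominant tangent directions and apply error feedback in coordinates built from them. Under the smoothness assumptions of Section~\ref{sec:setup}, it needs $\cO(1/\delta)$ rounds and $\tO(\delta^{-1}+(NE)^{2/3}\delta^{-5/6})$ bits. A further term of order $\delta^{-1/2}$ vanishes for quadratic losses (Theorem~\ref{thm:upper}). At high accuracy, polylogarithmically many bits per round thus suffice to keep pace with full-batch gradient descent.
\item We prove a lower bound of $\tilde\Omega(\delta^{-1}+(NE)^{2/3}\delta^{-5/6})$ bits for all protocols, with the same dependence on the smoothness constants (Theorem~\ref{thm:upper}). It uses the ordinary squared loss of the summed representations.
\item The same lower bound shows that some additional assumption is necessary. Under the smoothness and bounded-derivative assumptions of \citet{valdeira} alone, every protocol needs $\tilde\Omega(\sqrt{NE}/\delta)$ bits.
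\end{itemize}

\subsection{Related work}
\paragraph{Communication-efficient FL.}
We use error feedback in the form of EF21 \citep{ef21}, with a threshold compressor as in \citet{sahu}. In horizontal FL, error feedback provably saves communication when features are rare \citep{rare}. The closest analogue of our upper bound is CORE \citep{core}, where shared random projections replace the dimension by a Hessian trace. There, each worker can compute its local gradient unaided, which a VFL client cannot. We also use the recursive gradient estimator of \citet{sarah} and \citet{spider}, Hessian-based control variates \citep{gower}, and greedy subspace construction as in reduced basis methods \citep{binev}.

\paragraph{Vertical FL.}
\citet{castiglia} analyzed direct compression of representations, and \citet{valdeira} removed their need for a vanishing compression error. Error feedback on activations also appears in pipeline training \citep{aqsgd,clapping}, and \citet{stanko} accelerate compressed VFL for convex linear models. Low-rank residuals \citep{splitlite} and curvature corrections \citep{coef} have recently been used in split learning. We know of no previous guarantee for~\eqref{eq:problem} whose leading term is independent of both $N$ and $E$.

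\paragraph{Lower bounds.}
The bit complexity of optimization was introduced by \citet{tl}. Lower bounds for compressed nonconvex optimization typically restrict the algorithm or let an adversary choose the compressor \citep{huang}. Our hard function belongs to the family of hidden-path constructions \citep{vavasis,carmon,bdn}. Our information argument rests on the correlation inequality of \citet{hlps} and the direct-sum conditioning of \citet{bbcr}. It also uses a small-advantage bound in the spirit of \citet{bm}.

\section{Preliminaries}
\subsection{Error feedback}
Let $\mathcal C_\theta$ round each entry toward zero to a multiple of $\theta>0$. To track a sequence $\{\bm c^t\}$, we set $\bm s^0=\bm c^0$ and
\begin{equation}\label{eq:ef}
\bm s^t=\bm s^{t-1}+\mathcal C_\theta(\bm c^t-\bm s^{t-1}).
\end{equation}
Since $\norm{\bm v-\mathcal C_\theta(\bm v)}_1=\norm{\bm v}_1-\norm{\mathcal C_\theta(\bm v)}_1$, telescoping gives
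\begin{equation}\label{eq:effacts}
\norm{\bm c^t-\bm s^t}_\infty\le\theta,
\qquad
\sum_t\norm{\bm s^t-\bm s^{t-1}}_1\le\sum_t\norm{\bm c^t-\bm c^{t-1}}_1 .
\end{equation}
An update is sent as a list of signed indices, one for each multiple of $\theta$.

We also track expectations of random maps. Let $\bm\psi(\bm x;\omega)$ vanish at $\bm x^0$ and satisfy $\E_\omega\norm{\bm\psi(\bm x;\omega)-\bm\psi(\bm x';\omega)}^2\le\lambda^2\norm{\bm x-\bm x'}^2$. Once $\bm x^t$ is fixed, we draw a Poisson number of fresh samples, with mean $b$, and set
\begin{equation}\label{eq:sarah}
\bm v^t=\bm v^{t-1}+\frac1b\sum_{\omega\text{ drawn}}\big(\bm\psi(\bm x^t;\omega)-\bm\psi(\bm x^{t-1};\omega)\big),\qquad \bm v^0=\bm 0 .
\end{equation}
The error is a martingale, so
\begin{equation}\label{eq:sarahvar}
\E\norm{\bm v^t-\E_\omega\bm\psi(\bm x^t;\omega)}^2\le\frac{\lambda^2}b\sum_{i=1}^t\E\norm{\bm x^i-\bm x^{i-1}}^2 .
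\end{equation}

\subsection{Problem setup}\label{sec:setup}
We treat the server as machine $0$, with $\bm h_{0n}(\bm x_0)=\bm x_0$, and write $\bm h_n=(\bm h_{0n},\dots,\bm h_{Kn})\in\R^E$. Unmarked norms are Euclidean or operator norms. We assume $f(\bm x^0)-\inf f\le\Delta$.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $\phi_n$ satisfies $\norm{\nabla^2\phi_n}\le L$, the map $\nabla^2\phi_n$ is $\rho$-Lipschitz, and $\nabla f$ is $LH^2$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded and Lipschitz derivative]\label{ass:jac}
For some $\beta>0$ and all $k,n,\bm x_k,\bm x_k'$,
\[
\norm{\nabla\bm h_{kn}(\bm x_k)}_F\le H,\qquad
\norm{\nabla\bm h_{kn}(\bm x_k)-\nabla\bm h_{kn}(\bm x_k')}_F\le\beta\norm{\bm x_k-\bm x_k'} .
\]
\end{assumption}
The conditions on $L$ and $H$ are per-sample forms of those in \citet{valdeira}. Any smooth $f$ meets the last condition of Assumption~\ref{ass:smooth} after enlarging $L$. The conditions involving $\rho$ and $\beta$ are additional. They do not imply that $f$ has a Lipschitz Hessian.

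\begin{definition}[Protocol]
The functions $\phi_n$, the constants above, $\bm x^0$, and the initial table are public. Only client $k$ knows the maps $\bm h_{kn}$. The machines exchange bits interactively, using shared randomness and unlimited computation, and each outputs its block of $\bm x$. The protocol \emph{reaches accuracy $\delta$} if, on every admissible instance, $\norm{\nabla f(\bm x)}^2\le\delta$ with probability at least $2/3$. Its cost is the worst-case number of bits sent.
\end{definition}
Having public $\phi_n$ is also the main setting of \citet{valdeira}. Our results depend on four quantities:
\[
D\coloneqq NE,\qquad T\coloneqq\frac{LH^2\Delta}{\delta},\qquad
\vartheta\coloneqq\frac{\beta\sqrt\delta}{LH^3},\qquad
\zeta\coloneqq\frac{\rho\sqrt\delta}{L^2H}.
\]
Here $T$ is the iteration complexity of gradient descent. The numbers $\vartheta$ and $\zeta$ bound the relative change of the Jacobians and of $\nabla^2\phi_n$ over one step of length $\sqrt\delta/(LH^2)$.

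Multiplying representations by $\sqrt L$ and parameters by $\sqrt LH$ preserves all four quantities. In the method and the proofs we therefore take $L=H=1$ and write $\epsilon=\sqrt\delta$, so that $\vartheta=\beta\epsilon$ and $\zeta=\rho\epsilon$. The notation $\cO$ hides polynomials in $K$. The notations $\tO$, $\tilde\Omega$, and $\tilde\Theta$ further hide fixed powers of $\cL\coloneqq2+\log(TD)$.

\section{Proposed method}
Stack the representations as $\bm Z_k(\bm x_k)=N^{-1/2}(\bm h_{kn}(\bm x_k))_{n=1}^N$ and write $f=\Phi\circ\bm Z$. Then $\norm{\nabla^2\Phi}\le1$. The Jacobian $\bm J_k$ of $\bm Z_k$ is bounded by $1$ and $\beta$-Lipschitz, both in Frobenius norm. Symbols without the index $k$ denote stacked vectors or block-diagonal matrices.

Assume $D\vartheta^2\le1$ and set
\[
\gamma=(D\vartheta^2)^{1/3}\in[\vartheta,1],\qquad m=\lceil\gamma/\vartheta\rceil,\qquad r_0=\gamma/\beta .
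\]
An \emph{epoch} consists of $m$ rounds, and a \emph{cycle} of $\lceil1/\gamma\rceil$ epochs. Each machine moves by at most $\epsilon$ per round. During an epoch it thus stays within $r_0$ of its first iterate $\bar{\bm x}_k$ in that epoch, which we call its anchor.

\paragraph{Anchors.}
When an epoch starts, the machines publish $\bar{\bm Z}$ with $\norm{\bar{\bm Z}-\bm Z(\bar{\bm x})}\le\epsilon/64$, by rounding the difference from the previous such table. Everyone computes $\bm M=\nabla^2\Phi(\bar{\bm Z})$. We write $\bm u(\bm x)=\bm Z(\bm x)-\bm Z(\bar{\bm x})$.

\paragraph{Tangent dictionaries.}
Let $\Lambda$ be the least positive integer with $4^{-\Lambda}\le\gamma$. Machine $k$ maintains public subspaces $\mathcal U_1,\dots,\mathcal U_\Lambda$, with orthogonal projectors $\bm P_l$. They are reset to $\{\bm0\}$ at the start of each cycle, and we put $\mathcal U_0=\{\bm 0\}$. At each anchor and for each $l$, it repeats the following step as long as
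\[
\norm{(\bm I-\bm P_l)\bm J_k(\bar{\bm x}_k)}>2^{-l}.
\]
It takes a top left singular vector of this residual matrix, publishes the nearest point of a fixed $1/3$-net of the unit sphere, and adds that point to $\mathcal U_l$. Each addition costs $\cO(D)$ bits.

Let $\bm Q_l$ project onto $\mathcal U_l+\mathcal U_{l-1}$. The dictionary of machine $k$ determines the public matrices
\[
\bm\Pi_k=\bm P_\Lambda,\qquad
\bm A_k=(\Lambda+1)\Big(9\sum_{l=1}^\Lambda4^{-l}\bm Q_l+4\gamma\bm I\Big).
\]

\paragraph{Forward pass.}
Let $\bm M_{:k}$ be the $k$th block column of $\bm M$. Everyone computes the same compact singular value decomposition
\[
\bm A^{1/2}\bm M_{:k}\bm\Pi_k\bm A_k^{1/2}=\bm U_k\bm\Sigma_k\bm V_k^\top,\qquad \tau_k\coloneqq\tr\bm\Sigma_k .
\]
The factor $\bm A_k^{1/2}$ describes how the sender can move, and the factor $\bm A^{1/2}$ describes which errors matter to the receivers. Machine $k$ applies~\eqref{eq:ef}, restarted at zero in each epoch, with
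\[
\bm c_k^t=\bm\Sigma_k^{1/2}\bm V_k^\top\bm A_k^{-1/2}\bm u_k(\bm x_k^t),
\qquad
\theta=\frac{\epsilon}{64\,(1+\sum_k\sqrt{\tau_k})}.
\]
From the public state $\bm s_k^t$, everyone forms $\bm G_k^t=\bm\Pi_k\bm A_k^{1/2}\bm V_k\bm\Sigma_k^{-1/2}\bm s_k^t$, a surrogate for $\bm\Pi_k\bm u_k(\bm x_k^t)$.

\paragraph{Sampled corrections.}
Two effects remain: motion outside the dictionaries, and the nonlinearity of $\nabla\Phi$. Let $\bar{\bm z}_n$ be $\sqrt N$ times the part of $\bar{\bm Z}$ belonging to sample $n$, and let
\[
\bm R_n(\bm v)=\nabla\phi_n(\bar{\bm z}_n+\bm v)-\nabla\phi_n(\bar{\bm z}_n)-\nabla^2\phi_n(\bar{\bm z}_n)\bm v .
\]
For uniform $\bm\xi\in\{\pm1\}^D$ and uniform $n\in[N]$, define
\begin{align*}
\bm\psi_1(\bm x;\bm\xi)&=\bm J(\bm x)^\top\bm M\bm\xi\,\ip{\bm\xi}{(\bm I-\bm\Pi)\bm u(\bm x)},\\
\bm\psi_2(\bm x;n)&=\nabla\bm h_n(\bm x)^\top\bm R_n\big(\bm h_n(\bm x)-\bm h_n(\bar{\bm x})\big).
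\end{align*}
Each machine can evaluate its block of $\bm\psi_1$ once every machine has published one scalar, and its block of $\bm\psi_2$ once one row of the table has been published. Let $\bm v_1^t$ and $\bm v_2^t$ be the estimators~\eqref{eq:sarah}, restarted in each epoch, with
\[
b_1=1+C_K\gamma^2/\vartheta,\qquad b_2=1/D+C_K\zeta^2\gamma^3/\vartheta^3 .
\]
Here $C_K$ is a sufficiently large polynomial in $K$. The published scalars are rounded to precision $\epsilon/\mathrm{poly}(K,T,D)$.

\paragraph{Backward pass.}
Each machine applies its exact current Jacobian to compute its block of
\begin{equation}\label{eq:g}
\bm g^t=\bm J(\bm x^t)^\top\big(\nabla\Phi(\bar{\bm Z})+\bm M\bm G^t\big)+\bm v_1^t+\bm v_2^t .
\end{equation}
Algorithm~\ref{alg} collects these steps. The server relays everything that is published.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{initial point $\bm x^0$ and accuracy $\delta=\epsilon^2$, in units where $L=H=1$.}
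\For{$t=0,\dots,\lceil256T\rceil-1$}{
If a cycle starts, empty the dictionaries.\;
\eIf{an epoch starts}{Publish $\bar{\bm Z}$, extend the dictionaries, and set $\bm s^t,\bm v_1^t,\bm v_2^t$ to zero.\;}{Update $\bm s^t$ by~\eqref{eq:ef} and $\bm v_1^t,\bm v_2^t$ by~\eqref{eq:sarah}.\;}
Set $\bm x_k^{t+1}=\bm x_k^t-\bm g_k^t/\max\{1,\norm{\bm g_k^t}/\epsilon\}$ for all $k$, using~\eqref{eq:g}.\;
}
Output $\bm x^t$ for a uniformly random round $t$.\;
\caption{\texttt{TEF-VFL}}\label{alg}
\end{algorithm}

\section{Convergence guarantees}
\subsection{Upper bound}
Throughout this subsection, Assumptions~\ref{ass:smooth} and~\ref{ass:jac} hold, $D\vartheta^2\le1$, and $T\vartheta\ge1$. Both inequalities hold for all sufficiently small $\delta$. The first lemma shows that the dictionaries stay small even though the Jacobians move.

\begin{lemma}[Dictionary bound]\label{lem:dict}
For every machine $k$ and every epoch:
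(a) $\dim\mathcal U_l\le21\cdot4^l$;
(b) if $\norm{\bm x_k-\bar{\bm x}_k}\le r_0$, then $\bm J_k(\bm x_k)\bm J_k(\bm x_k)^\top\preceq\bm A_k$ and $\norm{(\bm I-\bm\Pi_k)\bm J_k(\bm x_k)}\le2\sqrt\gamma$;
(c) $\tau_k=\tO(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dict}.\end{proof}

\begin{lemma}[Gradient error bound]\label{lem:offset}
In every round, $\E\norm{\bm g^t-\nabla f(\bm x^t)}^2\le\delta/256$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:offset}.\end{proof}

\begin{theorem}\label{thm:upper}
Under the conditions above, Algorithm~\ref{alg} reaches accuracy $\delta$ in $\cO(T)$ rounds, within a budget of
\begin{equation}\label{eq:upper}
\tO\left(\frac{LH^2\Delta}{\delta}
+\frac{(NE)^{2/3}(L^2H^3\beta)^{1/3}\Delta}{\delta^{5/6}}
+\frac{NE^2\rho^2H^3\Delta}{L^2\beta\,\delta^{1/2}}\right)
\end{equation}
bits, counting both uplink and downlink. Equivalently, the budget is $T\cdot\tO(1+D^{2/3}\vartheta^{1/3}+DE\zeta^2/\vartheta)$.
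\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

With the other constants fixed, the first term dominates once $\delta\lesssim(NE)^{-4}$. Anchors and dictionaries are sent in bursts, but a burst can be spread over idle rounds. In this regime, the method therefore takes $\cO(T)$ rounds even under a hard limit of $\tO(1)$ bits per round.

\subsection{Lower bound}
We reduce from a two-party problem in which a sequence of passwords must be recovered from weak correlations. Let $d=32\ell$ be a sufficiently large power of two. Fix a code $\bm c\colon\{0,1\}^\ell\to\{\pm d^{-1/2}\}^d$ such that
\begin{equation}\label{eq:code}
\bm c(s\oplus s')=\sqrt d\,\bm c(s)\odot\bm c(s'),\qquad
\ip{\bm c(s)}{\bm c(s')}\le\tfrac14\ \ (s\ne s'),\qquad
\E_s\,\bm c(s)\bm c(s)^\top=\bm I/d .
\end{equation}
Appendix~\ref{app:prelim} shows that such a code exists. A \emph{label} is a pair of codewords, viewed in $\R^{2d}$. Distinct labels are at distance at least $1$. The notation of the lower bound is independent of that of Section~3, except for $\gamma$.

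\begin{definition}[Password chain]\label{def:chain}
Let $2^\Lambda\ge d$ and $J=2^\Lambda-1$. Fix $n\in\mathbb N$, $\lambda\ge1$, and $\nu\in(0,1/2]$. Draw independent uniform offsets $o_0,\dots,o_J\in\{0,1\}^\ell$, and define passwords by $s_0=0$ and $s_{j+1}=s_j\oplus o_j$. Split the offsets into consecutive blocks of $d$, and let $\bm C_v\in\R^{d\times d}$ have as columns the vectors $\bm c(o_j)$ of block $v$. Condition on $\norm{\bm C_v}\le\lambda$ for all $v$. Given the offsets, the inputs have two independent parts.
\begin{itemize}
\item Alice gets matrices $\bm A_v\in\R^{n\times d}$ and Bob gets matrices $\bm B_v\in\R^{n\times d}$. The pairs of corresponding rows are independent and jointly Gaussian, with standard marginals and cross-covariance $(\nu/\lambda)\bm C_v$.
\item For $j\in[J]$ and $s\in\{0,1\}^\ell$, Alice gets a label $\bm\alpha_j(s)$ and Bob gets a label $\bm\alpha_j'(s)$. These are independent and uniform, except that $\bm\alpha_j'(s_j)=\bm\alpha_j(s_j)$.
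\end{itemize}
The goal is to announce $s_J$.
\end{definition}

The labels make a guessed password easy to check. The next lemma shows that they do not make it easy to find.

\begin{lemma}[Password chain bound]\label{lem:chain}
Suppose that $\lambda^2\ge\log_2(100\cdot2^\Lambda)$, $2^{\ell/2}\ge100\cdot2^\Lambda n$, $\nu^2\ge d/n$, and $n\nu^4\le\ell/20$. A protocol that announces $s_J$ with probability at least $0.6$ costs at least $J\ell/(40\nu^2)$ bits.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

We embed this problem in a smooth binary counter whose $j$th increment requires password $s_j$. The matrices $\bm A_v$ and $\bm B_v$ serve as tangent maps of the two local models, and they are replaced as quickly as Assumption~\ref{ass:jac} permits.

\begin{theorem}\label{thm:upperlower}\label{thm:lower}
There is an absolute constant $c$ with the following property. Consider two clients of equal width, no server parameters, and $\phi_n(\bm z_1,\bm z_2)=\frac L4\norm{\bm z_1+\bm z_2}^2$. If $D\vartheta^2\le1$ and $\min\{D,T\vartheta\}\ge\cL^c$, then every protocol that reaches accuracy $\delta$ under Assumptions~\ref{ass:smooth} and~\ref{ass:jac} sends at least
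\[
\cL^{-c}\left(\frac{LH^2\Delta}{\delta}+\frac{(NE)^{2/3}(L^2H^3\beta)^{1/3}\Delta}{\delta^{5/6}}\right)
\]
bits on the uplink.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The ratio of the third term of~\eqref{eq:upper} to the second is $E\gamma(\rho H^2/(L\beta))^2$. This is zero for quadratic losses, and otherwise at most one for $\delta\lesssim1/(NE^4)$. In either case, within the range of Theorem~\ref{thm:lower}, the bit complexity is
\[
\tilde\Theta\big(T(1+D^{2/3}\vartheta^{1/3})\big).
\]
The condition $D\ge\cL^c$ only excludes accuracies exponentially small in a power of $D$. If $\beta$ is unrestricted, we may take $\vartheta=D^{-1/2}$ and obtain $\tilde\Omega(\sqrt D\,T)$, provided that $T\ge\sqrt D\,\cL^c$. A leading term free of $N$ and $E$ is therefore impossible under smoothness and bounded Jacobians alone. Table~\ref{tab} compares the guarantees.

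\begin{table}[t]
\centering
\caption{Total communication for $\delta\lesssim1/(NE^4)$, omitting logarithms and all other constants. The first three rows count real numbers and the last two count bits. The third row applies \citet{spider} to uncompressed mini-batches and requires mean-square smoothness.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Uncompressed gradient descent & $NE/\delta$\\
\texttt{EF-VFL} with top-$k$ \citep{valdeira} & $NE/\delta$\\
Variance-reduced mini-batches & $NE+\sqrt N E/\delta$\\
\texttt{TEF-VFL} (Theorem~\ref{thm:upper}) & $1/\delta+(NE)^{2/3}/\delta^{5/6}$\\
Lower bound for all protocols (Theorem~\ref{thm:lower}) & $1/\delta+(NE)^{2/3}/\delta^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We determined the high-accuracy bit complexity of smooth VFL up to logarithmic factors. The size of the representation table does not affect the $1/\delta$ term, and it necessarily enters through $(NE)^{2/3}\delta^{-5/6}$. These results concern communication only: \texttt{TEF-VFL} uses full-batch passes and large singular value decompositions, and we have not tested it numerically. We have not shown that the third term of~\eqref{eq:upper} is necessary. The optimal dependence on $K$ and the case of private labels also remain open.

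\appendix
\section{Preliminaries}\label{app:prelim}
Information is measured in nats, and $C$ denotes a sufficiently large absolute constant. We use three published results.
\begin{itemize}
\item \citep{hlps}. Let Alice hold $X\in\R^n$ and Bob hold $Y\in\R^n$, where the pairs $(X_i,Y_i)$ are independent standard Gaussian pairs with correlation $\nu$. Let $P$ be the law of the transcript $\Pi$ of an interactive protocol, and let $\bar P$ be its law when the correlation is zero. Then
\begin{equation}\label{eq:hlps}
\KL(P\,\|\,\bar P)\le I(X;Y)-I(X;Y\mid\Pi)\le\nu^2I(\Pi;X,Y).
\end{equation}
\item \citep{tropp}. Suppose that independent $d\times d$ matrices satisfy $\bm0\preceq\bm X_i\preceq\bm I$ and $\E\sum_i\bm X_i=\bm I$. Then $\Pr(\norm{\sum_i\bm X_i}\ge t)\le d(e/t)^t\le d2^{-t}$ for $t\ge6$.
\item \citep[Chapter~4]{vershynin}. For $n\ge d$ independent centered Gaussian vectors in $\R^{2d}$ whose common covariance has norm at most $2$, the sample covariance has error at most $C\sqrt{d/n}$ with probability at least $1-2e^{-d}$.
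\end{itemize}

To obtain~\eqref{eq:code}, set $\bm c(s)_i=(-1)^{\ip{g_i}s}/\sqrt d$ for uniform $g_1,\dots,g_d\in\{0,1\}^\ell$. The first property is immediate. By Hoeffding's inequality, the second fails with probability at most $2^\ell e^{-d/32}$. The third holds if the $g_i$ are distinct, which fails with probability at most $d^22^{-\ell}$. The sum of these probabilities is below one for large $\ell$.

We call a $C^2$ map \emph{tame} if its first and second derivatives have operator norm $\tO(1)$ everywhere. Its values need not be bounded. Tameness is preserved by a bounded number of compositions, by sums and concatenations of $\tO(1)$ maps, and by products of $\tO(1)$ maps bounded by one. It is also preserved by any finite sum of uniformly tame maps of which at most one is nonzero at each point. Indeed, on a dense open set such a sum locally equals one term or zero, and the derivative bounds extend by continuity.

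\section{Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:dict}}\label{app:dict}
(a) Suppose that a net point $\tilde{\bm w}$ is added when the residual has norm $\sigma>2^{-l}$. Then $\norm{\bm J_k(\bar{\bm x}_k)^\top(\bm I-\bm P_l)\tilde{\bm w}}\ge2\sigma/3$. Normalizing $(\bm I-\bm P_l)\tilde{\bm w}$ gives a unit vector $\bm w\perp\mathcal U_l$ with $\norm{\bm J_k(\bar{\bm x}_k)^\top\bm w}\ge\frac232^{-l}$.

The vectors $\bm w_1,\dots,\bm w_q$ obtained in this way during a cycle are orthonormal. Let $\bm J^{(0)},\bm J^{(1)},\dots$ be the Jacobians at the anchors of that cycle, and let $\bm w_a$ be added at anchor $i_a$. Write each $\bm J^{(i_a)}$ as a telescoping sum. The inequalities of Minkowski and Bessel give
\[
\tfrac232^{-l}\sqrt q\le\Big(\sum_a\norm{\bm J^{(i_a)\top}\bm w_a}^2\Big)^{1/2}
\le\norm{\bm J^{(0)}}_F+\sum_i\norm{\bm J^{(i)}-\bm J^{(i-1)}}_F
\le1+\frac{\beta m\epsilon}\gamma\le3,
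\]
where we used $m\le2\gamma/\vartheta$. Hence $q\le21\cdot4^l$.

(b) Write $\bm J_k(\bm x_k)=\sum_{l=1}^\Lambda\bm Y_l+\bm Y_*$ with $\bm Y_l=(\bm P_l-\bm P_{l-1})\bm J_k(\bar{\bm x}_k)$. By the stopping rule, $\norm{\bm Y_l}\le3\cdot2^{-l}$. The range of $\bm Y_l$ lies in that of $\bm Q_l$, so $\bm Y_l\bm Y_l^\top\preceq9\cdot4^{-l}\bm Q_l$. Both $\bm Y_*$ and $(\bm I-\bm\Pi_k)\bm J_k(\bm x_k)$ have norm at most $2^{-\Lambda}+\beta r_0\le2\sqrt\gamma$. The Cauchy--Schwarz inequality over the $\Lambda+1$ terms completes this part.

(c) By (a), $\tr\bm Q_l\le27\cdot4^l$ and $\tr\bm\Pi_k\le84/\gamma$. If $\bm0\preceq\bm W\preceq\bm I$ has rank at most $84/\gamma$, it follows that $\tr(\bm A\bm W)=\cO(\Lambda^2)$, and likewise for $\bm A_k$. Take $\bm W=\bm M_{:k}\bm\Pi_k\bm M_{:k}^\top$ in the first bound and $\bm W=\bm\Pi_k$ in the second. Then
\[
\tau_k\le\norm{\bm A^{1/2}\bm M_{:k}\bm\Pi_k}_F\norm{\bm\Pi_k\bm A_k^{1/2}}_F=\cO(\Lambda^2).
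\]
This is $\tO(1)$, because $1/\gamma\le1/\vartheta\le T$.

\subsection{Proof of Lemma~\ref{lem:offset}}\label{app:offset}
The definitions of $\bm\psi_1$ and $\bm\psi_2$ give the identity
\[
\bm J^\top\nabla\Phi(\bar{\bm Z}+\bm u)=\bm J^\top\big(\nabla\Phi(\bar{\bm Z})+\bm M\bm\Pi\bm u\big)+\E_{\bm\xi}\bm\psi_1+\E_n\bm\psi_2 .
\]
Comparing it with~\eqref{eq:g} splits the gradient error into four parts. We show that each has root mean square at most $\epsilon/64$, which proves the lemma.

\paragraph{Anchor.} The left side differs from $\nabla f$ by at most $\norm{\bar{\bm Z}-\bm Z(\bar{\bm x})}\le\epsilon/64$.

\paragraph{Error feedback.} By Lemma~\ref{lem:dict}(b) and~\eqref{eq:effacts},
\[
\norm{\bm J^\top\bm M(\bm\Pi\bm u-\bm G^t)}
\le\norm{\bm A^{1/2}\bm M(\bm\Pi\bm u-\bm G^t)}
=\Big\lVert\sum_k\bm U_k\bm\Sigma_k^{1/2}(\bm c_k^t-\bm s_k^t)\Big\rVert
\le\theta\sum_k\sqrt{\tau_k}\le\frac\epsilon{64}.
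\]

\paragraph{The two sampled corrections.}
We work on the product of the balls of radius $r_0$ around the anchors. There, $\bm w=(\bm I-\bm\Pi)\bm u$ is $2\sqrt\gamma$-Lipschitz and has norm $\cO(\sqrt\gamma r_0)$. The fourth-moment bound for Rademacher sums gives $\E[\norm{\bm Y\bm\xi}^2\ip{\bm\xi}{\bm w}^2]\le3\norm{\bm Y}_F^2\norm{\bm w}^2$ for any matrix $\bm Y$. Varying $\bm J$ and $\bm w$ separately shows that $\bm\psi_1$ has mean-square Lipschitz constant
\[
\cO(\sqrt\gamma+\beta\sqrt\gamma r_0)=\cO(\sqrt\gamma).
\]
On the relevant arguments, $\bm R_n$ is $\cO(\rho r_0)$-Lipschitz and has norm $\cO(\rho r_0^2)$. The constant for $\bm\psi_2$ is therefore $\cO(\rho r_0+\beta\rho r_0^2)=\cO(\zeta\gamma/\vartheta)$.

The squared step lengths inside an epoch sum to $\cO(\gamma\epsilon^2/\vartheta)$. By~\eqref{eq:sarahvar} and the choice of $b_1,b_2$, each estimator has mean-square error at most $(\epsilon/128)^2$ before rounding.

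Suppose that rounding changes each evaluation by at most $\epsilon'$. The number of samples in an epoch is Poisson with mean at most $mb_i$, and $b_i\ge1/D$. Rounding thus changes $\bm v_i^t$ by at most $2\epsilon'(m+\sqrt{mD})$ in root mean square. Each evaluation is $\mathrm{poly}(K,D)$-Lipschitz in the published scalars, and $m\le2T$. The stated precision therefore makes this change at most $\epsilon/128$.

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Let the protocol cost $b$ bits. We may assume $b\le Jn$, since otherwise the claim follows from $\nu^2\ge d/n$. By the matrix Chernoff bound, the event $\mathcal G$ on which Definition~\ref{def:chain} conditions has probability at least $0.99$.

For $0\le j<J$, \emph{cutting at $j$} means replacing the column $\bm c(o_j)$ of the cross-covariance by zero, while leaving the passwords and labels as they are. We show that every cut destroys the success probability, and that a cheap protocol cannot notice most cuts.

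\paragraph{Finding a planted match.}
Let Alice hold $(\alpha^o)_o$ and Bob hold $(\alpha'^o)_o$, indexed by $o\in\{0,1\}^\ell$. Under $Q$, all entries are independent and uniform on a finite set. Under $P_o$, we instead impose $\alpha'^o=\alpha^o$. Fix a deterministic $b$-bit protocol.

For a transcript $\pi$, let $F$ and $G$ be the densities of $\alpha^o$ and $\alpha'^o$ under $Q(\cdot\mid\pi)$, relative to the uniform law. A transcript corresponds to a rectangle of inputs, so $P_o(\pi)=Q(\pi)\,\E_x[F(x)G(x)]$ for uniform $x$. For all $F,G\ge0$,
\[
-(F-1)(G-1)\le3(\sqrt F-1)^2+3(\sqrt G-1)^2 .
\]
By symmetry, it is enough to check $F=(1+s)^2$ and $G=(1-t)^2$ with $s\ge0$ and $t\in[0,1]$. The left side is then at most $4st+s^2\le3s^2+2t^2$.

Since $\E F=\E G=1$ and $\E(\sqrt F-1)^2\le\E F\log F$, summing over transcripts gives
\[
\mathrm{TV}(P_o,Q)\le3I_Q(\Pi;\alpha^o)+3I_Q(\Pi;\alpha'^o)
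\]
for the transcript laws. The entries are independent under $Q$, so these mutual informations sum over $o$ to at most $b$. For uniform $o$, the protocol therefore announces $o$ under $P_o$ with probability at most $(1+3b)2^{-\ell}$.

\paragraph{Success after a cut.}
Let $\mathcal G_j\supseteq\mathcal G$ be the event that the norm bounds hold after zeroing column $j$. This event does not involve $o_j$. On it, the Gaussian law after the cut is well defined and does not involve $o_j$ either.

Fix the other offsets, the Gaussian matrices, the labels with index at most $j$, and the coins. For $i>j$ we have $s_i=o_j\oplus t_i$ with $t_i$ fixed. Grouping the remaining labels as $\alpha^o=(\bm\alpha_i(o\oplus t_i))_{i>j}$, and likewise for Bob, gives exactly the planted match problem. Hence the success probability after the cut, conditioned on $\mathcal G$, is at most $(1+3b)2^{-\ell}/0.99\le2^{-\ell/2}$.

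Let $\kappa_j$ be the divergence of the original transcript law from the cut one, conditioned on the offsets, labels, and shared coins and averaged over them. Convexity and data processing give
\begin{equation}\label{eq:kllow}
\kappa_j\ge0.6\log2^{\ell/2}-\log2\ge\ell/10 .
\end{equation}

\paragraph{Noticing a cut.}
Fix the offsets, labels, and shared coins. Take independent pairs $(X_j,Y_j)$, $0\le j\le J$, each distributed as in~\eqref{eq:hlps}. Let $\bm X_v$ and $\bm B_v$ collect the columns $X_j$ and $Y_j$ of block $v$. Alice can generate her matrices as
\[
\bm A_v=\bm X_v\bm C_v^\top/\lambda+\bm N_v(\bm I-\bm C_v\bm C_v^\top/\lambda^2)^{1/2},
\]
where $\bm N_v$ is a private standard Gaussian matrix. Making $X_j$ and $Y_j$ independent produces the cut at $j$.

Given $O_j=(X_{<j},Y_{>j})$, Alice can sample $X_{>j}$ and Bob can sample $Y_{<j}$ privately. This yields a protocol on $(X_j,Y_j)$, so~\eqref{eq:hlps} bounds the divergence by $\nu^2I(\Pi;X_j,Y_j\mid O_j)$. Moreover,
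\begin{align*}
I(\Pi;X_j,Y_j\mid O_j)
&\le I(X_j;Y_j)+I(\Pi;X_j\mid Y_j,O_j)+I(\Pi;Y_j\mid X_j,O_j)\\
&\le n\nu^2+I(\Pi;X_j\mid X_{<j},Y)+I(\Pi;Y_j\mid Y_{>j},X).
\end{align*}
The second step uses that $Y_{<j}$ is independent of $X_j$ given $(Y_j,O_j)$, and the symmetric fact. By the chain rule, each of the last two terms sums over $j$ to at most $b$. Averaging and using~\eqref{eq:kllow}, we get $\ell/10\le n\nu^4+2\nu^2b/J$. The claim follows from $n\nu^4\le\ell/20$.

\subsection{A smooth counter}\label{app:counter}
Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\kappa(t)=\int_{-\infty}^t\sigma$. For $\bm p$ in any Euclidean space, put $r(\bm p)=\sqrt{1+\norm{\bm p}^2}$ and $\bm z(\bm p)=\bm p/r(\bm p)=\nabla r(\bm p)$. For $\bm p\in\R^d$, put
\[
t_s(\bm p)=5\ip{\bm p}{\bm c(s)}-4r(\bm p)\le r(\bm p).
\]
At most one $t_s(\bm p)$ is positive, because $\norm{\bm c(s)+\bm c(s')}\le\sqrt{5/2}<8/5$ for $s\ne s'$.

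The counter has registers $\bm p=(\bm p_1,\dots,\bm p_\Lambda)\in(\R^d)^\Lambda$. With $R_l=100\cdot2^l$, define
\begin{gather*}
S_l(t)=\kappa(t)-\kappa(t-7R_l),\qquad M_l(t)=\kappa(S_l(t)-1),\\
\mix_l(m)=\sigma(2m/R_l-1),\qquad \gout_l(r)=1-\sigma(r/R_l-2),\qquad \gin_l(m)=\sigma(m/R_l-5).
\end{gather*}
The function $M_l$ is nondecreasing, vanishes for $t\le0$, and has slope $1$ on $[3,7R_l]$. For $t\ge0$ it lies between $\min\{t,7R_l\}-3$ and $\min\{t,7R_l\}$.

A node of level $l$ is a bit string $v=(v_\Lambda,\dots,v_{l+1})$. The leaves, of level $0$, are identified with the integers $0,\dots,J$. For an internal node, let $j(v)$ be the leaf $v10\cdots0$. For a leaf $j$, let $l^+(j)$ be the position of its lowest zero and $l^-(j)$ that of its lowest one. Set $W_0=4000$ and $W_l=2W_{l-1}+14R_l$, so that $W_l=\cO(lR_l)$ for $l\ge1$. At the leaves, define
\[
V_j=2000\big(1+\ip{\bm z(\bm p_{l^+(j)})}{\bm c(s_{j+1})}\big)\quad(j<J),\qquad V_J=2000 .
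\]
For a node $v$ of level $l\ge1$, let $m=M_l(t_{s_{j(v)}}(\bm p_l))$ and
\begin{equation}\label{eq:V}
V_v=2m+W_{l-1}\mix_l(m)+(1-\mix_l(m))\gout_l(r(\bm p_l))\,V_{v0}+\gin_l(m)\,V_{v1}.
\end{equation}
By induction, $0\le V_v\le W_l$. Finally, let $U(\bm p)=V_{\rm root}-\sum_lr(\bm p_l)$.

\begin{lemma}[No early stationary points]\label{lem:counter}
If $\norm{\nabla U(\bm p)}\le1/10$, then $t_{s_J}(\bm p_1)>0$. In particular, $\bm p_1$ determines $s_J$.
\end{lemma}
\begin{proof}
We descend from the root. At a node $v$ of level $l$, abbreviate
\[
\bm c=\bm c(s_{j(v)}),\quad r=r(\bm p_l),\quad \bm z=\bm z(\bm p_l),\quad u=\ip{\bm z}{\bm c},\quad t=r(5u-4).
\]
Call the register \emph{low} if $r<10$ and \emph{high} if $t>7R_l$. If it is low, the coefficients of $V_{v0}$ and $V_{v1}$ in~\eqref{eq:V} are $1$ and $0$, and we move to $v0$. If it is high, they are $0$ and $1$, and we move to $v1$. We claim that one of these cases always occurs.

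Having reached $v$, we have $U=V_v-\sum_{i\le l}r(\bm p_i)+\text{const}$ as a function of $\bm p_1,\dots,\bm p_l$. Below $v$, only the leaf $v01\cdots1=j(v)-1$ depends on $\bm p_l$. Consequently,
\[
\bm y\coloneqq\nabla_{\bm p_l}U=a(5\bm c-4\bm z)-b\bm z+\frac wr(\bm c-u\bm z),
\]
where $w\ge0$ is $2000$ times the weight of that leaf, and
\begin{align*}
a&=M_l'(t)\big[2+\mix_l'\cdot(W_{l-1}-\gout_l\cdot V_{v0})+\gin_l'\cdot V_{v1}\big]\ge2M_l'(t),\\
b&=1-(1-\mix_l)\gout_l'\cdot V_{v0}\ge1 .
\end{align*}
Suppose that $r\ge10$, so that $\norm{\bm z}^2\ge0.99$. If $u\le0$, then $a=0$ and
\[
\ip{\bm y}{\bm z}=-b\norm{\bm z}^2+(w/r)u(1-\norm{\bm z}^2)\le-0.99,
\]
a contradiction. Thus $u>0$, and the coefficient of $\bm z$ in $\bm y$ is at most $-1$. The component of $\bm z$ orthogonal to $\bm c$ then has norm at most $1/10$. It follows that $u^2\ge0.98$ and $t\ge0.94r$.

Now $b=1$: either $r\le2R_l$ and $\gout_l'=0$, or $m\ge R_l$ and $\mix_l=1$. Therefore
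\begin{equation}\label{eq:along}
\ip{\bm y}{\bm c}=a(5-4u)-u+(w/r)(1-u^2)\ge a-1+w/r^3 .
\end{equation}
If $t\le7R_l$, then $a\ge2$, which is again a contradiction. The register is thus high, proving the claim.

The descent ends at a leaf $j$. If $j<J$, consider the register $l^+(j)$. It is low, so $b=1$, and it has $w=2000$. Then~\eqref{eq:along} gives $\ip{\bm y}{\bm c}\ge1$, which is impossible. Hence $j=J$, and register $1$ is high for the password $s_J$.
\end{proof}

\section{Main Theorems}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Accuracy.}
Let $\bm a^t=\bm x^t-\bm x^{t+1}$ and $\bm e^t=\bm g^t-\nabla f(\bm x^t)$. Clipping ensures $\ip{\bm g^t}{\bm a^t}\ge\norm{\bm a^t}^2$. By smoothness,
\[
f(\bm x^{t+1})-f(\bm x^t)\le-\tfrac12\norm{\bm a^t}^2+\norm{\bm e^t}\norm{\bm a^t}\le-\tfrac14\norm{\bm a^t}^2+\norm{\bm e^t}^2 .
\]
Summing and using Lemma~\ref{lem:offset}, we get $\E\norm{\bm a^t}^2\le\delta/32$ for the random output round. By Markov's inequality, both $\norm{\bm a^t}$ and $\norm{\bm e^t}$ are at most $\epsilon/2$ with probability at least $1-1/8-1/64$. In that event no block was clipped, so $\bm a^t=\bm g^t$ and $\norm{\nabla f(\bm x^t)}\le\epsilon$.

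\paragraph{Cost.}
Note that $D\vartheta/\gamma=\gamma^2/\vartheta=D^{2/3}\vartheta^{1/3}$. Every rounded scalar has magnitude $\epsilon\cdot\mathrm{poly}(K,T,D)$ and therefore takes $\tO(1)$ bits. There are four kinds of messages.
\begin{itemize}
\item There are $\cO(T\vartheta/\gamma)$ anchors, each costing $\tO(D)$ bits.
\item There are $\cO(T\vartheta)$ cycles. By Lemma~\ref{lem:dict}(a), the dictionaries cost $\cO(D4^\Lambda)=\cO(D/\gamma)$ bits per cycle.
\item Lemma~\ref{lem:dict}(b) gives $\norm{\bm A_k^{-1/2}\bm J_k}\le1$ along every step inside an epoch. By Cauchy--Schwarz, $\norm{\bm c_k^t-\bm c_k^{t-1}}_1\le\sqrt{\tau_k}\,\epsilon$. By~\eqref{eq:effacts} and Lemma~\ref{lem:dict}(c), error feedback sends on average at most $\sum_k\sqrt{\tau_k}\,\epsilon/\theta=\tO(1)$ signed indices per round.
\item The sampled corrections cost, in expectation per round,
\[
\tO(b_1+Eb_2)=\tO(1+\gamma^2/\vartheta+DE\zeta^2/\vartheta).
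\]
\end{itemize}
Message delimiters do not change these orders, and relaying costs a factor $\cO(K)$. The sum bounds the expected cost by~\eqref{eq:upper}. Aborting at ten times this bound adds at most $1/10$ to the failure probability, which remains below $1/3$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The server has no private input, so a VFL protocol yields a two-party protocol whose cost is its uplink cost. We build the model of client 1 from Alice's input and that of client 2 from Bob's. The quantities $\Gamma_1,\dots,\Gamma_4$ are sufficiently large fixed powers of $\cL$, chosen in this order. We will have $d\le2^\Lambda\le T$.

\paragraph{Choosing $n$ and $d$.}
Set $\lambda^2=C\cL$ and $\gamma=(D\vartheta^2)^{1/3}$. In \emph{Case A}, $n=\lfloor D/8\rfloor$ and $d$ is the least power of two that is at least $\max\{C\cL,1/\gamma\}$. We use this case if $n\ge640\lambda^4\Gamma_1^4d$.

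Otherwise, since $D\ge\cL^c$, we have $D^{2/3}\vartheta^{1/3}=\sqrt{D\gamma}=\tO(1)$. We then use \emph{Case B}, where $d$ is the least power of two that is at least $C\cL$ and $n=\lceil640\lambda^4\Gamma_1^4d\rceil$.

In either case, it suffices to prove a lower bound of $\tilde\Omega(T\sqrt{n/d})$. The choice $\nu=\lambda\Gamma_1\sqrt{d/n}$ meets the conditions of Lemma~\ref{lem:chain}.

Identify the blocks of offsets with the nodes of level $\log_2d$, and put $\hat{\bm C}_{vv'}=\lambda\bm A_v^\top\bm B_{v'}/(\nu n)$. By Gaussian concentration and a union bound, with probability at least $0.95$ the input is \emph{regular}, meaning that:
\begin{itemize}
\item the labels match only at the passwords;
\item $\norm{\hat{\bm C}_{vv'}-\bm C_v1_{v=v'}}\le C/\Gamma_1\le1$ for all blocks $v,v'$;
\item all $\bm A_v$ and $\bm B_v$ have norm at most $2\sqrt n$ and rows of norm at most $2\sqrt d$.
\end{itemize}
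The analysis below concerns regular inputs. On other inputs, the parties behave arbitrarily within the bit budget.

\paragraph{Splitting the counter.}
For a node $v$ of level $l$, define the public selector
\[
\omega_v(\bm p)=\prod_{i>l:\,v_i=0}\big(1-\sigma(r(\bm p_i)/R_i-3)\big)\prod_{i>l:\,v_i=1}\sigma(r(\bm p_i)/R_i-4).
\]
At most one selector per level is nonzero. Since $\norm{\nabla^2r}\le1/r$, its first and second derivatives are $\tO(1/R_l)$ and $\tO(1/R_l^2)$. Alice knows the maps
\[
\bm a_l(\bm p)=\sum_{v\text{ of level }l}\ \sum_s\omega_v(\bm p)\,S_l(t_s(\bm p_l))\,\bm\alpha_{j(v)}(s),
\]
and Bob knows the analogous maps $\bm a_l'$, which we stack as $\bm a'$. These maps are tame because $S_l\le7R_l$.

Give Alice an auxiliary variable $\bm y=(\bm y_l)_l$, meant to equal $\bm a'(\bm p)$. She defines
\begin{align*}
m_l&=\kappa\Big(\sum_sS_l(t_s(\bm p_l))-r(\bm y_l-\bm a_l(\bm p))\Big)\in[0,7R_l],\\
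g_l&=(1-\mix_l(m_l))\gout_l(r(\bm p_l))+\gin_l(m_l)\in[0,1],\\
\psi(\bm p,\bm y)&=\sum_lr(\bm p_l)-\sum_l\Big(\prod_{i>l}g_i\Big)\big(2m_l+W_{l-1}\mix_l(m_l)\big)-2000\prod_lg_l .
\end{align*}
Each $m_l$ is tame. The first two derivatives of $g_i$ are $\tO(1/R_i)$, while $2m_l+W_{l-1}\mix_l(m_l)$ is tame and of size $\tO(R_l)$. Hence $\psi$ is tame and bounded below by $-\tO(2^\Lambda)$.

Let $\bm O_0=\bm I$ and $\bm O_j=\sum_s\sigma(t_s(\bm p_{l^-(j)}))\diag(\sqrt d\,\bm c(s))$ for $j\ge1$. With $\bm e_0,\dots,\bm e_{d-1}$ the standard basis, set
\[
\bm Q(\bm p,\bm y)=\Big(\prod_lg_l\Big)\sum_{j<J}\omega_j(\bm p)\,\bm O_j\,\bm z(\bm p_{l^+(j)}),
\qquad
\bm Q'(\bm p)=\sum_j\omega_j(\bm p)\,\bm e_{j\bmod d}.
\]
Both maps are tame and bounded by one. We claim that, at $\bm y=\bm a'(\bm p)$,
\begin{equation}\label{eq:identity}
\psi-2000\sum_{\text{blocks }v}\omega_v^2\,\bm Q^\top\bm C_v\bm Q'=-U(\bm p).
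\end{equation}
To see this, suppose that $\omega_v=1$ for a node $v$ of level $l$, as holds at the root. At most one $S_l(t_s(\bm p_l))$ is nonzero. If the two labels for this $s$ agree, then $r(\bm y_l-\bm a_l)=1$. If they differ, then $r(\bm y_l-\bm a_l)\ge S_l(t_s(\bm p_l))$. In all cases, $m_l=M_l(t_{s_{j(v)}}(\bm p_l))$, as in~\eqref{eq:V}.

If $g_l=0$, the lower levels contribute to neither side of~\eqref{eq:identity}. If $g_l>0$, exactly one of two cases holds. Either $r(\bm p_l)<3R_l$ and $\omega_{v0}=1$, or $t_{s_{j(v)}}(\bm p_l)>5R_l$ and $\omega_{v1}=1$. The coefficient of the corresponding child in~\eqref{eq:V} is $g_l$, and that of the other child is zero.

If this descent reaches a leaf $j<J$, then $\bm O_j=\diag(\sqrt d\,\bm c(s_j))$. By~\eqref{eq:code}, the bilinear term for its block is
\[
\bm Q^\top\bm C_v\bm Q'=\Big(\prod_lg_l\Big)\ip{\bm z(\bm p_{l^+(j)})}{\bm c(s_j\oplus o_j)} .
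\]
At the leaf $J$ this term is zero. This proves~\eqref{eq:identity}.

Let $F(\bm p)$ be the left side of~\eqref{eq:identity} with $\hat{\bm C}_{vv}$ in place of $\bm C_v$. The tameness bounds so far are uniform in $n$ and $d$ and do not involve $\Gamma_1$. We can thus choose $\Gamma_1$ so that $\norm{\nabla F+\nabla U}\le1/20$ everywhere. By Lemma~\ref{lem:counter}, any $\bm p$ with $\norm{\nabla F(\bm p)}\le1/20$ determines $s_J$.

\paragraph{Separating the variables.}
Fix a smooth radial $1$-Lipschitz map $\clip$ that is the identity on the ball of radius $2$, is bounded by $3$, and has bounded second derivative. Define
\[
\pin(\bm q,\bm Q)=\tfrac12\norm{\bm q}^2-\ip{\clip(\bm q)}{\bm Q}+\tfrac12\norm{\bm Q}^2,
\]
which equals $\frac12\norm{\bm q-\bm Q}^2$ when $\norm{\bm q}\le2$.

In Case A, Alice owns $(\bm p,\bm y,\bm q)$ and Bob owns $(\bm p',\bm y',\bm q')$, with $\bm q,\bm q'\in\R^d$. Summing over blocks, put
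\[
\bm b=\sum_v\omega_v(\bm p)\,\bm A_v\,d\clip(\bm q/d),\qquad
\bm b'=\sum_v\omega_v(\bm p')\,\bm B_v\,d\clip(\bm q'/d).
\]
Define two private potentials and a joint objective by
\begin{align}
F_1&=\psi(\bm p,\bm y)+\Gamma_3\pin(\bm q,\bm Q(\bm p,\bm y)),\notag\\
F_2&=\Gamma_3\,r(\bm y'-\bm a'(\bm p'))+\Gamma_3\pin(\bm q',\bm Q'(\bm p')),\notag\\
f_0&=F_1+F_2+\frac{\Gamma_3}2\big(\norm{\bm p-\bm p'}^2+\norm{\bm y-\bm y'}^2\big)-\frac{2000\lambda}{\nu n}\ip{\bm b}{\bm b'}.\label{eq:f0}
\end{align}
Since $\norm{\hat{\bm C}_{vv'}}\le\lambda+1$, the last term has magnitude at most $2000(\lambda+1)\norm{\bm q}\norm{\bm q'}$. Its Hessian is $\tO(1)$: the block selectors have derivatives $\tO(1/d)$ and $\tO(1/d^2)$, while $d\clip(\bm q/d)$ has size $\cO(d)$ and derivatives $\cO(1)$ and $\cO(1/d)$. Take $\Gamma_3\ge20000(\lambda+1)$. Then $f_0,F_1,F_2$ are bounded below and have Hessians $\tO(1)$, and
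\[
f_0(\bm0)-\inf f_0=\tO(2^\Lambda).
\]

Suppose that $\norm{\nabla f_0}\le\epsilon_1\le1$. The derivative in $\bm q$ gives
\[
\Gamma_3\norm{\bm q}\le\Gamma_3+2000(\lambda+1)\norm{\bm q'}+1,
\]
and the same holds with $\bm q$ and $\bm q'$ exchanged. Hence $\norm{\bm q},\norm{\bm q'}<2$. Change coordinates to $\bm p$ and the residuals
\[
\bm w=\big(\bm p'-\bm p,\ \ \bm y'-\bm a'(\bm p'),\ \ \bm y-\bm y',\ \ \bm q-\bm Q(\bm p,\bm y),\ \ \bm q'-\bm Q'(\bm p')\big).
\]
The original variables are recovered one after another, so they are tame functions of $(\bm p,\bm w)$. Near our point,
\[
f_0=\Psi(\bm p,\bm w)+\Gamma_3\pen(\bm w),\qquad \pen(\bm w)=r(\bm w_2)+\tfrac12\sum_{i\ne2}\norm{\bm w_i}^2 .
\]
Here $\Psi$ is $\psi$ plus the last term of~\eqref{eq:f0}, with $d\clip(\cdot/d)$ replaced by $\clip$. It is tame, does not involve $\Gamma_3$, and satisfies $\Psi(\bm p,\bm0)=F(\bm p)$.

Let $\Gamma_2$ bound the first two derivatives of $\Psi$ and of the map back to the original variables. In the new coordinates, the gradient of $f_0$ has norm at most $\Gamma_2\epsilon_1$. Therefore
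\[
\norm{\bm w}/r(\bm w)\le\norm{\nabla\pen(\bm w)}\le2\Gamma_2/\Gamma_3 .
\]
Taking $\Gamma_3\ge160\Gamma_2^2$ and $\epsilon_1=1/(40\Gamma_2)$ gives $\norm{\bm w}\le4\Gamma_2/\Gamma_3$, and then
\[
\norm{\nabla F(\bm p)}\le\Gamma_2\epsilon_1+\Gamma_2\norm{\bm w}\le1/20 .
\]
Thus Alice can read $s_J$ from her block of any point with $\norm{\nabla f_0}\le\epsilon_1$.

In Case B, we delete $\bm q$, $\bm q'$, the $\pin$ terms, and the last term of~\eqref{eq:f0}. We append to $\bm a'$ the block $\sum_v\omega_v\bm B_v\bm Q'/\sqrt n$, which has norm at most $2$, and append matching blocks $\bm y_0,\bm y_0'$ to $\bm y,\bm y'$. We then add to $\psi$ the term
\[
-\frac{2000\lambda}\nu\Big\langle\sum_v\omega_v(\bm p)\bm A_v\bm Q(\bm p,\bm y)/\sqrt n,\ \clip(\bm y_0)\Big\rangle .
\]
This term is tame and of size $\tO(1)$, because now $\lambda/\nu=\tO(1)$. At zero residuals we obtain the same function $F$. The preceding argument, using only the first three residuals, gives the same conclusions. In both cases, $(\bm p,\bm y)$ has $d_c=\tO(d)$ coordinates, and $d_c\le\lfloor D/8\rfloor$.

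\paragraph{Realizing the objective as a split network.}
Set $R=\Gamma_4\epsilon\sqrt{nd}$ and $\mu=R\epsilon/\epsilon_1$. We realize $f(\bm x)=\mu f_0(\bm x/R)$, up to an additive constant, with $\bm x^0=\bm0$. Then $\norm{\nabla f}\le\epsilon$ is equivalent to $\norm{\nabla f_0}\le\epsilon_1$. In this paragraph, $\tO$ does not involve $\Gamma_4$. Since
\[
\frac\mu{R^2}=\frac1{\epsilon_1\Gamma_4\sqrt{nd}},
\]
the gradient of $f$ is $1$-Lipschitz for large $\Gamma_4$.

Let $u_i$ and $u_i'$, for $i\in[D/2]$, be the table entries of the two clients multiplied by $\sqrt{E/2}$. The objective~\eqref{eq:problem} becomes
\[
\frac1{2D}\sum_i(u_i+u_i')^2 .
\]
Assumption~\ref{ass:jac} holds if every $u_i$ and $u_i'$ has gradient norm at most $1$ and Hessian norm at most $\beta$. We use four groups of $\lfloor D/8\rfloor$ indices and set all unused entries to zero.

The first group produces the quadratic coupling in~\eqref{eq:f0}. Each of the $d_c$ coordinates receives the same number of indices, at least $D/(32d_c)$. On them, $u_i$ is $c_1$ times that coordinate of $(\bm p,\bm y)$, and $u_i'$ is $-c_1$ times that coordinate of $(\bm p',\bm y')$. Matching the coefficient $\mu\Gamma_3/2$ requires $c_1^2\le32d_c\mu\Gamma_3$. These entries are linear in $\bm x$, with squared gradient norm $c_1^2/R^2=\tO(1)/\Gamma_4$.

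The second group is used only in Case A and produces the last term of~\eqref{eq:f0}. Set
\[
u_i=c_2b_i,\qquad u_i'=-c_2b_i',\qquad c_2^2=\frac{2000\lambda\mu D}{\nu n}=\cO\big(\mu\sqrt{n/d}\big).
\]
By the bound on the rows of $\bm A_v$, the value, gradient, and Hessian of $b_i$ in the unscaled variables are $\cO(d^{3/2})$, $\tO(d^{1/2})$, and $\tO(d^{-1/2})$. Also, $c_2^2d/R^2=\tO(1)/\Gamma_4$. Therefore, for some $\iota=\tO(\Gamma_4^{-1/2})$,
\[
|u_i|\le\iota Rd,\qquad\norm{\nabla u_i}\le\iota,\qquad\norm{\nabla^2u_i}\le\frac\iota{Rd},
\]
and likewise for $u_i'$. These entries are admissible for large $\Gamma_4$, because $d\ge1/\gamma$ implies
\[
\beta Rd=\Gamma_4\vartheta\sqrt n\,d^{3/2}\ge\Gamma_4\sqrt{n/D}\ge1 .
\]

The last two groups carry the private potentials. Let $G_1$ be $\mu F_1-\frac1{2D}\sum_{i\in\text{group 2}}u_i^2$, viewed as a function of $\bm x_1$ and shifted to vanish at the origin. Define $G_2$ from $F_2$ and the $u_i'$ in the same way. These functions are bounded below uniformly over regular inputs, and their Hessians have norm $\tO(1)/\Gamma_4\le1/16$.

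On its own group, client $k$ outputs $c_3\sqrt{G_k+C_0}$ and the other client outputs zero. Here $c_3^2=2D/\lfloor D/8\rfloor\le32$, and $C_0>-\inf G_k$ is a public constant. Smoothness gives $\norm{\nabla G_k}^2\le(G_k+C_0)/8$, so these entries have gradient norm at most $1$. Their Hessians are $\cO((G_k+C_0)^{-1/2})$, which is at most $\beta$ for large $C_0$.

The four groups sum to $\mu f_0(\bm x/R)$ plus a constant. Each local model depends only on its owner's input, and the initial table depends on neither input.

\paragraph{Choosing $\Lambda$ and concluding.}
The initial gap is $\mu\cdot\tO(2^\Lambda)=\tO(2^\Lambda\delta\sqrt{nd})$. It is at most $\Delta$ for a power of two $2^\Lambda\le T$ with
\[
2^\Lambda=\tilde\Omega\big(T/\sqrt{nd}\big).
\]
In both cases $\sqrt n\,d^{3/2}=\tO(1/\vartheta)$, so the hypothesis $T\vartheta\ge\cL^c$ ensures $2^\Lambda\ge d$, as required.

A protocol reaching accuracy $\delta$ now gives Alice the password $s_J$ with probability at least $0.95\cdot\frac23>0.6$. She announces it with $\ell$ further bits. By Lemma~\ref{lem:chain}, the uplink cost is at least
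\[
\frac{J\ell}{40\nu^2}-\ell\ \ge\ \frac{J\ell}{80\nu^2}\ =\ \frac{Jn}{2560\,\lambda^2\Gamma_1^2}\ =\ \tilde\Omega\big(T\sqrt{n/d}\big).
\]
This is $\tilde\Omega(T(1+D^{2/3}\vartheta^{1/3}))$ in both cases, which proves the theorem.

\end{document}
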